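# THE NUMBER OF SET-UPS NEEDED FOR NEARLY MINIMAX STOCHASTIC APPROXIMATION ON THE LINE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An unknown real function $f$ is observed with error at levels of our choosing, and the root $\theta$ of $f(x)=\alpha$ is to be estimated. We suppose that $f(\theta)=\alpha$ and that

$$m\le \frac{f(x)-\alpha}{x-\theta}\le M\qquad (x\ne\theta),\tag{1}$$

where $0<m<M<\infty$. An initial guess $X_0$ is available, with $E(X_0-\theta)^2\le V^2$. An observation at the level $x$ is $Y=f(x)+\xi$. Given $X_0$ and all earlier observations, the error $\xi$ has mean zero and variance at most $\sigma^2$. The positive numbers $m,M,V,\sigma$ are known.

A *procedure with $p$ set-ups* takes $n_k$ observations at a level $x_k$, for $k=1,\dots,p$, and then gives an estimate $\hat\theta$. The positive integers $n_k$ are fixed in advance and have sum $N$. Each level, and the estimate, may be any Borel function of $X_0$ and the observations already made. Procedures are thus non-randomized, except in Remark 5. The *risk* is the supremum of $E(\hat\theta-\theta)^2$ over all situations allowed above. Write

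$$S=\frac{m^2V^2N}{\sigma^2},\qquad B=\frac{V^2}{1+S},\qquad Q=\frac{2\sigma^2}{m(M-m)V^2}.$$

Dvoretzky [5] (see also [2, Theorem 1]) proved that if $Q\ge1$, the Robbins-Monro process [13] with suitable coefficients has risk at most $B$. That process uses $N$ set-ups. Block [2] obtained the same bound for the averaged process

$$x_1=X_0,\qquad x_{k+1}=x_k-a_k(\bar Y_k-\alpha),\qquad a_k=\frac{mV^2n_k}{\sigma^2+m^2V^2(n_1+\dots+n_k)},\tag{2}$$

where $\bar Y_k$ is the mean of the observations at $x_k$. He requires $n_k\le Q+2m(n_1+\dots+n_{k-1})/(M-m)$ for each $k$, which forces

$$Q\ge 1\qquad\text{and}\qquad p\ge\frac{\log(1+S)}{\log\dfrac{M+m}{M-m}}.\tag{3}$$

For large $M/m$ this is about $(M/2m)\log(1+S)$ set-ups. Block's optimality statements concern the choice of constants in the averaged process.

Here we ask how many set-ups are needed when every procedure is allowed. The bound $B$ cannot be lowered, and we show that it can be attained exactly only if (3) holds (Theorem 4). If a risk of $(1+\varepsilon)B$ is accepted, however, the count falls to

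$$P=\frac{\log(1+S)}{2\log\dfrac{2M}{M-m}}+\log_2\log_2\frac{2M}{m}.\tag{4}$$

More precisely, let $0<\varepsilon\le1$, and suppose either that $Q\ge1$ or that $N$ satisfies condition (ii) of Theorem 3. Then $P+O(\varepsilon^{-2}\log^2(2/\varepsilon))$ set-ups suffice, and for $S\ge32$ more than $P-6$ are necessary (Theorem 3). Under these conditions the least number of set-ups is therefore known up to an additive term depending on $\varepsilon$ alone. The first term of (4) never exceeds $\frac12\log_2(1+S)$, so the factor $M/m$ in Block's count is replaced by an added iterated logarithm.

Several later lines of work bear on the question. Lai and Robbins [10] and Polyak and Juditsky [12] obtain asymptotic efficiency for a fixed $f$ with a positive derivative at the root, changing the level at every observation. For derivatives of smooth strongly convex functions, accelerated methods such as that of Ghadimi and Lan [7], used with averaged observations, give the right order of error with about $\sqrt{M/m}\,\log S$ set-ups. Grimmer and Shen [8] and Shen and Li [14] find exact minimax choices of coefficients, or of batch sizes and averaging weights, for other classes of functions. They retain the Robbins-Monro recursion. Guille-Escuret et al. [9] show that this recursion cannot be improved for an errorless analogue of (1) in high dimension.

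On the line one can bisect. Chernous'ko [4] studied minimax search for a root when the errors are bounded. With random errors, the bisection schemes of Zhu et al. [16] and of Frazier, Henderson and Waeber [6] come close to the rate $N^{-1/2}$; the first uses $O(\log N)$ levels and loses a logarithmic factor. Nearest to our purpose is the work of Yu, Banerjee and Ritov [15], who repeat observations at each level until a sequential test ends. A refinement of their scheme is asymptotically efficient for a fixed $f$ with a positive derivative at the root and errors having more than two moments. We know of no earlier result which reaches $(1+\varepsilon)B$ uniformly under (1), using variances only, with a sharp count of set-ups.

Our procedure is a search (Section 2) followed by a corrected form of (2) (Section 3). From now on we change units so that $\alpha=0$ and $m=\sigma=1$, and we put

$$\kappa=\frac Mm,\qquad \lambda=\frac{\kappa-1}{2\kappa}<\frac12,\qquad w=V^{-2},\qquad W=w+N.$$

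Then $B=1/W$, $S=N/w$ and $Q=2w/(\kappa-1)$. For a closed interval $A$, $\Pi_A(x)$ is the point of $A$ nearest to $x$.

## 2. A search for the root

We use the median of means, a device due to Nemirovsky and Yudin [11]. Take $(2r-1)s$ observations at a level $x$ and divide them into $2r-1$ consecutive groups of size $s$. Let $\hat\mu$ be the median of the group means, and let $\Delta=|\hat\mu-f(x)|$.

If $\Delta>t$, then some $r$ of the group means are in error by more than $t$. For each group this has probability at most $1/(st^2)$, given all that precedes it. There are at most $4^r$ choices of the $r$ groups. Hence, conditionally on the past,

$$\Pr(\Delta>t)\le\Big(\frac4{st^2}\Big)^r.\tag{5}$$

In particular, for five groups,

$$E(\Delta-t)_+^2\le\frac{128}{s^3}\int_t^\infty (v-t)v^{-6}\,dv\le\frac7{s^3t^4}.\tag{6}$$

**THEOREM 1.** *Let $\delta$ and $s$ be positive numbers, let $l\ge0$ be an integer, and put $k=l+\lceil\log_2\log_2 2\kappa\rceil$. There is a procedure with $k+1$ set-ups and at most $20s+5(k+1)$ observations whose estimate $c$ satisfies*

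$$|c-\theta|\le\lambda^l|X_0-\theta|+6\delta+2Z,\tag{7}$$

*where $Z\ge0$ and $EZ^2\le 28/(s^3\delta^4)$.*

**REMARK 1.** Shrinking an interval by means of slope bounds is classical (cf. [4]), and so is finding the order of magnitude of a number before its digits (cf. [1]). What matters here is that the damage done by a wrong decision is bounded by the error which caused it. Thus the bound for $EZ^2$ does not involve $V$, $\kappa$ or $k$.

**PROOF.** Take $X_0$ as the origin and number the set-ups $0,1,\dots,k$. Put $\delta_0=\delta$, $s_0=\lceil s\rceil$, and

$$\delta_i=(3/2)^{k-i}\delta,\qquad s_i=\lceil(2/3)^{k-i}s\rceil\qquad(1\le i\le k).$$

At the level $x_i$ take five groups of size $s_i$, giving a median $\hat\mu_i$ with error $\Delta_i$. The total number of observations is at most $20s+5(k+1)$. Let $Z=\max_i(\Delta_i-\delta_i)_+$. By (6),

$$EZ^2\le \frac7{s^3\delta^4}\Big(1+\sum_{j\ge0}(2/3)^j\Big)=\frac{28}{s^3\delta^4}.$$

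Take $x_0=0$, and let $A_0$ be the closed interval with end points $-\hat\mu_0$ and $-\hat\mu_0/\kappa$. For $i\ge1$ we shall choose $x_i\in A_{i-1}$ and set

$$C_i=\{x_i-v/g:\ |v-\hat\mu_i|\le\delta_i,\ 1\le g\le\kappa\},\qquad A_i=\Pi_{A_{i-1}}(C_i).$$

The set $C_i$ is a closed interval. If it meets $A_{i-1}$, then $A_i$ is their intersection. Otherwise $A_i$ consists of the end point of $A_{i-1}$ nearest to $C_i$. Let $r_i$ be half the length of $A_i$, and let $c$ be the midpoint of $A_k$.

However the levels are chosen,

$$\operatorname{dist}(\theta,A_i)\le \delta+Z\qquad(0\le i\le k).\tag{8}$$

Indeed, (1) gives $\theta=x_i-f(x_i)/g$ for some $g\in[1,\kappa]$. So the closed interval $J$ with center $\theta$ and half-length $\delta+Z$ meets $A_0$ and every $C_i$. Suppose that it meets $A_{i-1}$. If $A_{i-1}$ meets $C_i$, the three intervals meet in pairs and so have a common point. If not, $J$ contains the gap between $A_{i-1}$ and $C_i$ with its end points. In both cases $J$ meets $A_i$, which proves (8).

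Call step $i\ge1$ *decisive* if $|\hat\mu_i|>\delta_i$. After a decisive step $A_i$ lies on one side of $x_i$. After any other step $r_i\le\delta_i$, since $C_i$ then has length $2\delta_i$. If $x_i$ is the midpoint of $A_{i-1}$, then in either case

$$r_i\le\lambda r_{i-1}+\delta_i.\tag{9}$$

To check this we may suppose that $\hat\mu_i>\delta_i$ and that $C_i$ meets $A_{i-1}$. Put $t=\min(r_{i-1},\hat\mu_i+\delta_i)$. The points of $A_i$ lie to the left of $x_i$, at distances between $(\hat\mu_i-\delta_i)/\kappa\ge(t-2\delta_i)/\kappa$ and $t$. Hence $2r_i\le2\lambda t+2\delta_i$, which gives (9).

We now choose the levels. If $\hat\mu_0\neq0$, the end points of $A_0$ have the same sign, and the ratio of the larger absolute value to the smaller is $\kappa$. As long as this ratio for $A_{i-1}$ exceeds 2 and steps $1,\dots,i-1$ have been decisive, take for $x_i$ the geometric mean of the end points, with their sign. From then on take midpoints. If $\hat\mu_0=0$, take midpoints throughout.

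A decisive geometric step reduces the ratio to its square root or less. So the number $j$ of geometric steps is at most $k-l$. When these steps end there are two possibilities. Either step $j\ge1$ was not decisive, and $r_j\le\delta_j$. Or the ratio is at most 2 (or $A_j=\{0\}$), and then (8) gives

$$r_j\le\min_{t\in A_j}|t|\le|\theta|+\delta+Z.$$

In both cases (9) yields

$$r_k\le\lambda^l(|\theta|+\delta+Z)+\sum_{i=1}^k\lambda^{k-i}\delta_i\le\lambda^l|\theta|+5\delta+Z.$$

Together with (8) this proves (7). ∎

## 3. A corrected averaged process

If the $n_k$ in (2) are large, a steep $f$ throws the process far past the root. Truncating $\bar Y_k$ would prevent this, but would bias the errors. We instead leave $\bar Y_k$ as it is and subtract the amount by which the median of means exceeds a threshold.

**THEOREM 2.** *Let $I=[c-\rho,c+\rho]$, where $\rho>0$ is a constant and $c$ is determined by $X_0$ and observations already made. Let $r,s,q$ be positive integers, and put*

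$$n=(2r-1)s,\qquad \tau=4/\sqrt s,\qquad b=2n(\tau+\rho),\qquad W_k=w+kn,$$

$$\psi(y)=\operatorname{sgn}(y)\,(|y|-\tau-2\rho)_+.$$

*Starting from $x_1=\Pi_I(X_0)$, take $n$ new observations at $x_k$. Let $\bar Y_k$ be their mean and $\hat\mu_k$ the median of their $2r-1$ group means, and set*

$$x_{k+1}=\Pi_I\Big(x_k-\frac n{W_k}\big(\bar Y_k-\psi(\hat\mu_k)\big)\Big).\tag{10}$$

*Then*

$$E\big[(x_{q+1}-\theta)^2;\ \theta\in I\big]\le\frac{(\sqrt{W_q}+b)^2}{W_q^2}+4\rho^2q\,4^{-r}.\tag{11}$$

**REMARK 2.** The coefficients $n/W_k$ are those of (2). The upper bound in (1) is used neither in the process nor in the proof.

**PROOF.** Put $e_k=x_k-\theta$, $\mu_k=f(x_k)$, $u_k=W_ke_{k+1}$, and

$$D_k=n\big(\mu_k-\psi(\hat\mu_k)-e_k\big).$$

Let $\zeta_k$ be the sum of the errors at the $k$th set-up. Given the past it has mean zero and variance at most $n$. If $\theta\in I$, the projection in (10) does not increase the distance to $\theta$, and so

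$$|u_k|\le|u_{k-1}-D_k-\zeta_k|.\tag{12}$$

Let $G_k$ be the event that $\theta\in I$ and $|\hat\mu_j-\mu_j|\le\tau$ for $1\le j\le k$. We claim that on $G_k$

$$e_kD_k\ge0,\qquad |D_k|\le b.\tag{13}$$

If $|\hat\mu_k|\le\tau+2\rho$, then $D_k=n(\mu_k-e_k)$. By (1), $e_kD_k\ge0$ and $|D_k|\le n|\mu_k|\le b$. If $\hat\mu_k>\tau+2\rho$, then $\mu_k>0$, so $0<e_k\le2\rho$. Also

$$\mu_k-\psi(\hat\mu_k)=(\mu_k-\hat\mu_k)+\tau+2\rho\in[2\rho,\,2\rho+2\tau],$$

and (13) again holds. The remaining case is symmetric.

Let $v_k$ be the point of $[-b,b]$ nearest to $u_k$. Since $v_{k-1}$ has the sign of $e_k$, (13) shows that $v_{k-1}-D_k\in[-b,b]$ on $G_k$. By (12), on $G_k$,

$$|u_k-v_k|\le\operatorname{dist}\big(u_{k-1}-D_k-\zeta_k,\,[-b,b]\big)\le|u_{k-1}-v_{k-1}-\zeta_k|.$$

The right side does not contain $D_k$, so the dependence between $D_k$ and $\zeta_k$ does no harm. The event $G_{k-1}$ contains $G_k$ and is determined before the $k$th set-up. Therefore

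$$E[(u_k-v_k)^2;G_k]\le E[(u_{k-1}-v_{k-1})^2;G_{k-1}]+n.$$

Moreover $E[(u_0-v_0)^2;G_0]\le w^2V^2=w$. Thus $E[(u_q-v_q)^2;G_q]\le W_q$, and Minkowski's inequality gives $E[u_q^2;G_q]\le(\sqrt{W_q}+b)^2$.

Finally, by (5), the event that $\theta\in I$ but $G_q$ fails has probability at most $q4^{-r}$. On it $|e_{q+1}|\le2\rho$. This proves (11). ∎

## 4. The number of set-ups

We now combine the two stages, and show that little more can be saved.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $L=\varepsilon^{-2}\log^2(2/\varepsilon)$, and let $P$ be given by* (4). *If either*

(i) $Q\ge1$, *or*

(ii) $N\ge C(P/\varepsilon+L)$,

*then*

(iii) *some procedure with at most $P+CL$ set-ups has risk at most $(1+\varepsilon)B$.*

*In the other direction, without assuming* (i) *or* (ii),

(iv) *every procedure has risk at least $B$, and*

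(v) *if $S\ge32$, every procedure with risk at most $2B$ has more than $P-6$ set-ups.*

**REMARK 3.** Fix any $m,M,V,\sigma$, let $N\to\infty$, and take $\varepsilon=(\log N)^{-1/3}$. Then (ii) holds for large $N$. So the least number of set-ups giving risk $(1+o(1))B$ is asymptotic to

$$\frac{\log N}{2\log\big(2M/(M-m)\big)}.$$

For $M=100m$ this is about $0.71\log N$, against about $50\log N$ in (3). We have not tried to make $C$ small, and we do not know the best dependence of the added term on $\varepsilon$. Statement (iv) is a standard Bayes bound, included for completeness.

**PROOF of (iii).** If $S\le\varepsilon$, the estimate $X_0$ has risk $V^2=(1+S)B$ and will do. So let $S>\varepsilon$; then $W\le2N/\varepsilon$. Put

$$\gamma=\varepsilon/K,\qquad r=\lceil5\log_2(1/\gamma)\rceil,$$

where $K\ge100$ is an absolute constant to be chosen. The constants implied by $O(\gamma)$ below are absolute and do not depend on $K$. Suppose first that

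$$\gamma N\ge P+r^2/\gamma.\tag{14}$$

Apply Theorem 1 with

$$s=\gamma W,\qquad\delta=\frac1{\gamma\sqrt W},\qquad l=\Big\lceil\frac{\log((1+S)/\gamma)}{2\log(1/\lambda)}\Big\rceil.$$

The number of set-ups is at most $P+\frac12\log_2(1/\gamma)+3\le P+r\le\gamma W$. So the number $N_1$ of observations is at most $25\gamma W$. Also

$$\lambda^{2l}V^2\le\gamma/W,\qquad EZ^2\le28\gamma/W.$$

Put $\rho=12\delta$ and $I=[c-\rho,c+\rho]$. Our estimate $\hat\theta$ will lie in $I$. If $\theta\notin I$, then $6\delta<|c-\theta|/2$, and (7) gives

$$|\hat\theta-\theta|\le2|c-\theta|\le4\big(\lambda^l|X_0-\theta|+2Z\big).$$

Hence

$$E[(\hat\theta-\theta)^2;\ \theta\notin I]=O(\gamma)/W.\tag{15}$$

Next apply Theorem 2 with this $I$, this $r$, and group size $\lfloor\gamma^2W/r^2\rfloor$, which is at least 1 by (14). Then

$$\frac{\gamma^2W}{2r}\le n\le\frac{2\gamma^2W}r,\qquad N_1+n\le26\gamma W\le N.$$

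Take $q=\lfloor(N-N_1)/n\rfloor$ and $\hat\theta=x_{q+1}$. Any observations left over are made at the last set-up and ignored. We have

$$1\le q\le 2r/\gamma^2,\qquad W_q\ge(1-26\gamma)W,\qquad n\tau\le8\gamma\sqrt W,\qquad n\rho\le24\gamma\sqrt W.$$

So $b\le64\gamma\sqrt W$, and the first term on the right of (11) is $(1+O(\gamma))/W$. Since $r4^{-r}\le2^{-r}\le\gamma^5$, the second term is at most $1152\gamma/W$.

Adding (15), we find that the risk is at most $(1+O(\gamma))B$. Fix $K$ so large that this is at most $(1+\varepsilon)B$. The total number of set-ups is at most $P+r+2r/\gamma^2\le P+CL$ for a suitable $C$. If $C$ is large enough, (ii) implies (14). This proves (iii) under (ii).

Now assume (i). Then $\varepsilon<S\le2N/(\kappa-1)$. It follows that $\kappa\le3N/\varepsilon$ and $1+S\le N/\lambda$, whence

$$P\le\tfrac12+\tfrac12\log_2N+\log_2\log_2(6N/\varepsilon).$$

In particular $P$ is at most an absolute constant times $\sqrt N+\log(2/\varepsilon)$. So (14) holds whenever $N\ge C'L$, for an absolute constant $C'$. If $N<C'L$, use Dvoretzky's process, which has risk at most $B$ and only $N$ set-ups. Taking $C\ge C'$ completes the proof of (iii).

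**PROOF of (iv).** Let $f(x)=x-\theta$, let the errors be independent standard normal variables, and let $X_0$ be normal $(\theta,V^2)$. Write $t_i$ for the level of the $i$th observation $Y_i$. Whatever the procedure, the $t_i-Y_i$ are independent and normal $(\theta,1)$. Put

$$z_i=\frac{wX_0+\sum_{j\le i}(t_j-Y_j)}{w+i}\qquad(0\le i\le N).\tag{16}$$

If $\theta$ has the normal $(0,T^2)$ prior distribution, the Bayes risk of $\hat\theta$ is

$$\frac1{W+T^{-2}}+E\Big(\hat\theta-\frac{Wz_N}{W+T^{-2}}\Big)^2.\tag{17}$$

Letting $T\to\infty$ gives (iv).

**PROOF of (v).** Let the errors vanish, and run the procedure from $X_0=0$. We assign the values of $f$ as they are called for. We keep an interval $[a,b]\subset[V,\infty)$, each point of which, taken as $\theta$, satisfies (1) at all the levels used so far.

At a repeated level we repeat the value and keep the interval. At a new level $x$, put $x'=\Pi_{[a,b]}(x)$ and make one of two moves:

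- assign $f(x)=x-a$ and keep $[a,\ a+2\lambda(x'-a)]$; or
- assign $f(x)=x-b$ and keep $[b-2\lambda(b-x'),\ b]$.

Since $1-2\lambda=1/\kappa$, either move is consistent with (1) when the interval kept has positive length. The two lengths add up to $2\lambda(b-a)$.

Let $j=\max(0,\lfloor\log_2\log_22\kappa\rfloor-2)$. We first arrange that $b/a\ge2$ after $\min(p,j)$ set-ups. If $j=0$, we simply start from $[V,2V]$.

If $j\ge1$, then $\kappa>2$. We start from $[V,\kappa V]$, and during the first $j$ set-ups we make the move that gives the larger ratio of end points. The first move gives a ratio of at least $x'/(2a)$, because $2\lambda\ge\frac12$. The second gives at least $b/(2x')$, because $b/\kappa\le x'$. So a ratio $R$ is replaced by some $R'\ge\sqrt R/2$; that is, $4R'\ge\sqrt{4R}$. Throughout these steps, therefore, $4R\ge(2\kappa)^{2^{-j}}\ge16$.

At the remaining set-ups we make the move that keeps the longer interval. At the end,

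$$(b-a)/b\ge\tfrac12\lambda^{(p-j)_+}.$$

Take for $\theta$ an end point farthest from $\hat\theta$, so that $|\hat\theta-\theta|\ge\theta\lambda^{(p-j)_+}/4$. Complete the definition of $f$ by $f(x)=x-\theta$. Now let $X_0$ equal $0$ with probability $V^2/\theta^2$ and $\theta$ otherwise. Then $E(X_0-\theta)^2=V^2$, so the risk is at least $V^2\lambda^{2(p-j)_+}/16$.

If the risk is at most $2B$ and $S\ge32$, it follows that $\lambda^{2(p-j)_+}\le32/(1+S)<1$. Hence

$$p\ge j+\frac{\log(1+S)-\log32}{2\log(1/\lambda)}>P-3-\frac52.\qquad∎$$

**REMARK 4.** If $|X_0-\theta|\le V$ surely, no upper bound $M$ is needed. In Section 2 start from $A_0=[X_0-V,X_0+V]$, allow $g=\infty$ in $C_i$, and use midpoints only. Then (7) holds after $l$ set-ups with first term $2^{-l}V$. The proof that (ii) implies (iii) goes through with $P=\frac12\log_2(1+S)$.

**REMARK 5.** The proof of (v) applies also when the $n_k$ are chosen sequentially. For randomized procedures we prove only that the order $\log S/\log(1/\lambda)$ cannot be reduced.

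Let $X_0=0$, let $\theta$ be uniform on $[-V,V]$, and let the errors vanish. Let $|f(x)|$ be $|x-\theta|$ rounded up to an integral power of $\kappa$. Condition on the randomization. At each stage $\theta$ is uniform on an interval, of length $\ell$ say, and the possible values of $f$ at the next level $x$ divide this interval into cells.

The points at distance at least $\ell/4$ from $x$ have measure at least $\ell/2$. On either side of $x$ their distances vary by a factor of at most 5. They therefore lie in at most $4+2\log5/\log\kappa\le4/\lambda$ cells. The expected square of the new length is the sum of the cubes of the cell lengths divided by $\ell$. By convexity this is at least $\lambda^2\ell^2/128\ge\lambda^9\ell^2$. Thus the risk is at least $V^2\lambda^{9p}/3$, and a risk of at most $2B$ requires

$$p\ge\frac{\log((1+S)/6)}{9\log(1/\lambda)}.$$

## 5. Exact attainment of the bound

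It remains to show that the factor $1+\varepsilon$ in Theorem 3 cannot be dropped.

**THEOREM 4.** *If a procedure with $p$ set-ups, in the sense of Section 1, has risk at most $B$, then*

(a) $Q\ge1$, *and*

(b) $p\ge\log(1+S)\big/\log\dfrac{M+m}{M-m}$.

**REMARK 6.** By (a) and Dvoretzky's theorem, the risk $B$ is attainable if and only if $Q\ge1$. By (b), Block's process attains it with the fewest possible set-ups, apart from the effect of rounding the $n_k$ to integers. The proof uses the facts that the procedure is non-randomized and that the $n_k$ are fixed in advance. Unlike the proofs of (iv) and (v), it also uses errors whose distribution depends on the past. Such errors are allowed in Section 1 and are covered by the proofs in [2].

**PROOF.** Define $t_i$ and $z_i$ as in (16), and put

$$h(x)=f(x)-(x-\theta),\qquad u_i=(w+i)(z_i-\theta).$$

Then $u_i=u_{i-1}-h(t_i)-\xi_i$. Let $U_k$ be the value of $u$ just before the $k$th set-up. If $h$ is bounded, squaring and summing over the set-ups gives

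$$Eu_N^2=Eu_0^2+\sum_{i=1}^NE\xi_i^2+\Gamma,\qquad \Gamma=\sum_{k=1}^pE\big[n_k^2h(x_k)^2-2n_kh(x_k)U_k\big].\tag{18}$$

*Step 1. The estimate is determined.* We use Blyth's method [3]. Since (17) is at most $1/W$, its second term is at most $(WT)^{-2}$. As $T\to\infty$, $T$ times the marginal density of $(X_0,Y_1,\dots,Y_N)$ increases to an everywhere positive limit. By Fatou's lemma, $\hat\theta=z_N$ almost everywhere in $\mathbb R^{N+1}$.

Call a history $(X_0,y_1,\dots,y_i)$ *regular* if $\hat\theta=z_N$ for almost all of its continuations. For $i=N$ this is to mean that $\hat\theta=z_N$. By Fubini's theorem almost every $X_0$ is regular, and almost every extension of a regular history by one observation is regular.

Call a situation *regular* if $h$ is bounded, $X_0$ is a regular constant with $|X_0-\theta|\le V$, and each regular history is extended to a regular one with probability one.

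*Step 2. In every regular situation, $\Gamma\le0$.* Let $J$ be large. At each history, mix the distribution of the next error with the normal $(0,J^2)$ distribution, so as to make its variance exactly 1. Likewise mix the distribution of $X_0$ with the normal $(\theta,J^2)$ distribution, so as to make $E(X_0-\theta)^2=V^2$. The weights of the normal parts are $O(J^{-2})$.

In the new situation we still have $\hat\theta=z_N$ almost surely, so $Eu_N^2\le W^2B=W$. But (18) now reads $Eu_N^2=W+\Gamma_J$, where $\Gamma_J$ is the new value of $\Gamma$. Hence $\Gamma_J\le0$.

The two situations can be coupled to agree outside an event of probability $O(J^{-2})$. The function $h$ is bounded, and the $U_k$ have second moments bounded uniformly in $J$. So $\Gamma_J\to\Gamma$ by Schwarz's inequality, and $\Gamma\le0$.

*Step 3. A history along which the levels approach the root slowly.* Fix a regular $X_0$ and a small $a>0$ with $a/w\le V$. Put $\theta_0=X_0-a/w$. Choose successively $y_1^*,\dots,y_N^*$ so that the history remains regular and

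$$-a^2<y_i^*-(t_i^*-\theta_0)<0.$$

Stars mark quantities computed along this history. Then

$$a\le(w+i)(z_i^*-\theta_0)\le a+Na^2.\tag{19}$$

We claim that

$$t_{i+1}^*-\theta_0\ge\frac a{w+i}\qquad(0\le i<N).\tag{20}$$

Suppose that this fails for some $i$. Choose $\theta$ with

$$\max(\theta_0,t_{i+1}^*)<\theta<\theta_0+a/(w+i).$$

By (19), $z_j^*>\theta$ for all $j\le i$. Let $h$ be negative at the single point $t_{i+1}^*$, small enough for (1), and zero elsewhere. We construct a regular situation with this root and this $h$, in which all the $u_j$ are positive and the first $i$ observations follow the starred history with positive probability.

Suppose that $j\le i$ and that the first $j-1$ observations have followed the starred history. Let $Y_j=y_j^*$ with a small probability $\pi$. Otherwise let $Y_j$ be uniform on an interval of length $\pi$, placed so that the overall mean is $f(t_j^*)$. As $\pi\to0$ this interval shrinks to the point $f(t_j^*)$, at which $u_j=u_{j-1}-h(t_j^*)>0$. So for small $\pi$ the variance is at most 1, and $u_j>0$ in both cases. At all other histories with $u_{j-1}>0$, let $\xi_j$ be uniform on $[-d,d]$, where $d=\min(1,u_{j-1}/2)$. Histories with $u_{j-1}\le0$ are never reached, and may be given standard normal errors.

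Since $h\le0$ and $U_k>0$, every term of $\Gamma$ is non-negative. The term for the set-up containing observation $i+1$ is positive. This contradicts Step 2, and (20) is proved.

*Step 4. The number of observations at one level.* Let $x$ be a level used along the starred history. Let $\mathcal K$ be the set of set-ups at which it is used, let $\nu=\sum_{k\in\mathcal K}n_k$, and let $i_0$ be the number of observations before its first use. Take $\theta=\theta_0$, and let $h$ vanish except at $x$, where it equals

$$H=\frac{(\kappa-1)a}{w+i_0}.$$

By (20) this is consistent with (1). In what follows, implied constants depend only on $N,\kappa,w$.

The errors $\xi_i^*=y_i^*-f(t_i^*)$ which produce the starred history are negative and $O(a)$. While that history has been followed, let $\xi_i=\xi_i^*$ with probability $1-a$, and otherwise let $\xi_i$ be uniform on $[0,\,2(1-a)|\xi_i^*|/a]$. This error has mean zero and variance $O(a)$. At all other histories let $\xi_i$ be uniform on $[-a,a]$. For small $a$ this is a regular situation.

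All errors are at least $-O(a)$, and $h\ge0$. So $U_k\le O(a)$ always, and each bracket in (18) is at least $-O(a^2)$. The whole starred history has probability $1-O(a)$, and on it $U_k=a+O(a^2)$ by (19). By Step 2,

$$0\ge\Gamma\ge H^2\sum_{k\in\mathcal K}n_k^2-2aH\nu-O(a^3).$$

Dividing by $aH$, we get

$$\frac{\kappa-1}{w+i_0}\sum_{k\in\mathcal K}n_k^2\le2\nu+O(a).$$

There are only finitely many possibilities for $\mathcal K$ and $i_0$. So if $a$ is small enough, this inequality holds without the term $O(a)$, for all the levels at once. Since $\sum_{k\in\mathcal K}n_k^2\ge\nu^2/|\mathcal K|$, we obtain

$$\nu\le\frac{2|\mathcal K|\,(w+i_0)}{\kappa-1}.\tag{21}$$

*Step 5. Counting.* For the first level $i_0=0$, and (21) gives $|\mathcal K|\le\nu\le|\mathcal K|Q$. This is (a).

List the distinct levels of the starred history in order of first use. Let the $j$th receive $\nu_j$ observations in $p_j$ set-ups. For this level $i_0\le\nu_1+\dots+\nu_{j-1}$, so (21) gives

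$$\frac{w+\nu_1+\dots+\nu_j}{w+\nu_1+\dots+\nu_{j-1}}\le1+\frac{2p_j}{\kappa-1}\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^{p_j}.$$

Multiplying over $j$ gives $1+S\le\big((\kappa+1)/(\kappa-1)\big)^p$, which is (b). ∎
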